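# On the strength of multi-phase lifting for the mixed-integer knapsack polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well lifted facets approximate the convex hull of a knapsack set with $n$ bounded integer variables, coefficients of both signs, and one continuous variable. A relaxation is measured by the factor by which the variables with positive coefficients must be scaled down to reach the hull. For facets lifted exactly from at most $k\le n$ integer variables in $t\ge2$ phases, each of a single sign, the worst-case factor is $\Theta(n/k)$, whatever $t$ is. In particular, Atamtürk's two-phase facets have factor $\Theta(n)$, and admitting all lifting sequences improves this by at most a constant factor. If the positive coefficients may first be rounded down by a factor of at most two, the worst case becomes $\Theta(1+n/(k+t))$. Both lower bounds hold for mixed 0–1 sets, even after all split cuts of the linear relaxation are added.

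**Key words.** Mixed-integer knapsack sets – lifting – worst-case analysis – split cuts

## 1. Introduction

Our subject is the strength of lifted inequalities for the set

$$K=\{(x,z,y)\in\mathbb Z_+^P\times\mathbb Z_+^N\times\mathbb R_+:\ ax-wz-y\le b,\ x\le u,\ z\le v\}.$$

Here $a,w,b$ are positive and rational, $u,v$ are positive integer vectors, and $n=|P|+|N|$. We call the $x_i$ *loads* and the $z_j$ *capacities*. The assumption $b>0$ is harmless: if no complementation of variables makes $b$ positive, the linear programming relaxation $K_{LP}$ already equals $conv(K)$.

For $conv(K)\subseteq X\subseteq K_{LP}$, let

$$\rho(X)=\inf\{\rho\ge1:\ (x/\rho,z,y)\in conv(K)\text{ for all }(x,z,y)\in X\}.$$

This is the factor by which $X$ overstates the load that given capacities can carry. It adapts Goemans' measure of strength [13] to a row with both signs.

Atamtürk [2] obtains facets of $conv(K)$ from a simple mixed-integer rounding (MIR) inequality in one integer variable. He lifts it in two phases, first with the variables of one sign and then with those of the other. For 0–1 variables these are the facets of Marchand and Wolsey [15]. He closes by proposing to start from restrictions with several integer variables. Later work includes lifting from two integer variables [1], mingling [3], $n$-step mingling [4], and two-phase lifting for nonlinear rows [14].

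On benchmark problems, MIR cuts capture most of the strength of knapsack cuts [12]. Worst-case comparisons are known for minimum knapsack [7, 11], two-row relaxations [5], and aggregation cuts for sign-pattern integer programs [10]. We know of none for the lifted facets of $conv(K)$.

The method of [2] can be extended by allowing $k$ integer variables in the initial restriction and $t$ lifting phases. Let $L_{k,t}$ be the relaxation given by all resulting facets. Let $L^*_{k,t}$ be the stronger relaxation in which $a$ may first be replaced by any $a'$ with $a/2\le a'\le a$. We prove that, for $1\le k\le n$ and $t\ge2$, the worst cases over sets $K$ with at most $n$ integer variables are

$$\sup_K\rho(L_{k,t})=\Theta\Big(\frac nk\Big),\qquad \sup_K\rho(L^*_{k,t})=\Theta\Big(1+\frac n{k+t}\Big).\tag{1}$$

The constants are absolute, and (1) is unchanged if both relaxations are intersected with the split closure of $K_{LP}$.

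On the original row, then, a constant factor requires restrictions that contain a constant fraction of all variables. On rounded rows, simple MIR inequalities suffice for a constant factor, but they need linearly many phases.

Section 2 gives the definitions and a family of multi-phase facets. Section 3 constructs the two examples that give the lower bounds in (1), and Section 4 proves the matching upper bounds. Section 5 treats special cases.

We write $s^+=\max\{s,0\}$ and $f(A)=\sum_{i\in A}f_i$. The unit vectors are $e_{x_i}$, $e_{z_j}$ and $e_y$.

## 2. Preliminaries

### 2.1. Facets and lifted facets

Let $R(x,z)=ax-wz-b$. A valid inequality that does not involve $y$ is implied by the bounds on $x$ and $z$. Every facet other than these bounds can therefore be written as

$$fx\le f_0+gz+y.\tag{2}$$

An integer vector $(x,z)$ within the bounds is *tight* if $fx-gz-f_0=R(x,z)^+$. The facet (2) is *non-trivial* if it is neither $y\ge0$ nor the knapsack row.

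**Proposition 1.** *Let (2) define a facet of $conv(K)$.*

1. *Each integer variable takes at least two values on the tight vectors.*
2. *$0\le f\le a$, $0\le g\le w$, and $f_0\ge0$.*
3. *If (2) is non-trivial, it has a tight vector with $R>0$ and one with $R<0$.*

*Proof.* The polyhedron is full-dimensional, so the facet lies in only one hyperplane. This gives parts 1 and 3. By part 1, $x_i$ can be increased from some tight vector and decreased from another. A unit increase changes $R^+$ by an amount in $[0,a_i]$, so $0\le f_i\le a_i$. The same argument applies to $g_j$. Finally, $0\in K$ gives $f_0\ge0$. □

Consequently, $\rho(X)\le\rho$ for a given $\rho\geq1$ if and only if $fx\le\rho(f_0+gz+y)$ holds on $X$ for every facet (2).

A *restriction* of $K$ fixes some integer variables at their bounds. Proposition 1 also holds for restrictions, except that $f_0\ge0$ requires the origin of the free variables to be feasible. A fixed variable is *positive* if moving it off its bound increases $R$, and *negative* otherwise.

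**Definition 1.** A facet (2) is *$(k,t)$-lifted* if there are a partition $W,T_1,\dots,T_t$ of the integer variables, with $|W|\le k$ and empty parts allowed, and a bound for each variable outside $W$, such that:

- the variables in each $T_h$ are all positive or all negative;
- for $h=0,\dots,t$, fixing $T_{h+1}\cup\dots\cup T_t$ at these bounds turns (2) into a non-trivial facet of the resulting restriction, which we call *restriction $h$*.

The facet of restriction 0 is the *seed*.

*Exact lifting* frees one variable and gives it the best valid coefficient. This coefficient exists because the bounds are finite and $y$ is unbounded. It creates a tight vector off the bound, so it turns a facet into a facet [16]. Definition 1 thus includes sequential lifting with $t$ runs of equal sign, as well as simultaneous lifting to a facet within each phase.

We let $L_{k,t}$ be the set of points of $K_{LP}$ that satisfy all $(k,t)$-lifted facets. A *rounded row* replaces $a$ by $a'$ with $a/2\le a'\le a$. We let $L^*_{k,t}$ be the intersection of the sets $L_{k,t}$ of all rounded rows. Thus $conv(K)\subseteq L^*_{k,t}\subseteq L_{k,t}$.

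### 2.2. Points of the split closure

Let $\pi$ range over integer vectors with zero $y$-entry, and $\pi_0$ over the integers. The *split closure* $SC$ [9] is the intersection of the sets

$$conv\{\xi\in K_{LP}:\ \pi\xi\le\pi_0\text{ or }\pi\xi\ge\pi_0+1\}.$$

It satisfies all MIR inequalities of $K_{LP}$.

**Lemma 1.** *Let $d\ge0$. Suppose that for every $\pi$ there are $d^0\ge0$, $\xi\in K_{LP}$ and $\lambda\in[0,1]$ such that $\pi d^0\le0$, $\pi\xi\notin(0,1)$, and $d^0+\lambda\xi\le d$ with equality in the $x$-entries. Then $\varepsilon d\in SC$ for all small $\varepsilon>0$.*

*Proof.* Since $b>0$, we can take $\varepsilon$ so small that all vectors between $0$ and $2\varepsilon d$ lie in $K_{LP}$ and $\varepsilon(1+\|d\|_1)\le1/2$. Consider a split. By symmetry we may assume $\pi_0\ge0$.

Suppose $\pi_0\ge1$. Either $\pi(\varepsilon d)\le\pi_0$, or $\varepsilon d$ is the midpoint of $0$ and $2\varepsilon d$, both of which satisfy the disjunction.

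If $\pi_0=0$, then $\varepsilon d$ is a convex combination of $2\varepsilon d^0$, $\xi$, $0$, $e_y$ and the $e_{z_j}$. All of these lie in $K_{LP}$ and satisfy the disjunction. □

### 2.3. Nested inequalities

Take distinct loads $i_1,\dots,i_m$ and sets $B_1\subseteq\dots\subseteq B_m\subseteq N$ with

$$a_{i_h}>\beta_h:=b+\sum_{j\in B_h}w_jv_j\qquad(h=1,\dots,m).$$

Fix $B_1$ at the upper bounds, and fix all other integer variables except $x_{i_1}$ at zero. The simple MIR inequality $(a_{i_1}-\beta_1)x_{i_1}\le y$ is a non-trivial facet of this restriction. Lift it exactly in the order

$$B_2\setminus B_1,\ \ i_2,\ \ B_3\setminus B_2,\ \ \dots,\ \ i_m,\ \ N\setminus B_m,$$

and finish with a positive phase consisting of $B_1$ and the remaining loads.

The result is $(1,2m)$-lifted. Taking as seed the inequality reached after $i_m$ shows that it is also $(m+|B_m\setminus B_1|,2)$-lifted.

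The terms added in the last phase are nonnegative, by Proposition 1. Dropping them leaves the *nested inequality*

$$px\le qz+y,\tag{3}$$

in which $q_j=0$ for $j\in B_1$ and $p_i=0$ for the remaining loads. For $m=0$ we take $p=0$ and $q=0$.

**Lemma 2.** *The coefficients of (3) have the following properties.*

1. *$p_{i_h}=a_{i_h}-\beta_h+\sum_{j\in B_h}q_jv_j$.*
2. *$q_j\le\min\{w_j,\Delta_j\}$. Here $\Delta_j$ is the maximum of $px'$ over integer $0\le x'\le u$ supported on the loads freed before $j$ and satisfying $ax'-a_i<w_j$ whenever $x'_i>0$.*

*Part 2 holds more generally whenever a capacity is lifted exactly from zero into a facet $px\le qz+y$ of a restriction whose fixed loads are all zero.*

*Proof.* 1. The case $h=1$ is the seed. When $i=i_h$ is lifted, every vector with $x_i\ge1$ has $R>0$. Since $p\le a$ and $q\le w$, the slack is smallest when the other loads are zero and the free capacities are at their upper bounds. Validity is therefore equivalent to

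$$x_i(a_i-p_i)\ge\beta_h-\sum_{j\in B_h}q_jv_j\qquad(1\le x_i\le u_i).$$

The right-hand side is positive, so $x_i=1$ is binding.

2. Proposition 1 gives $q_j\le w_j$. Consider a vector with $z_j\ge1$. Let $x'\le x$ be a minimal nonnegative integer vector with $ax'\ge w_j$, or let $x'=x$ if there is none. Then $px'\le\Delta_j$. Subtracting $x'$ from $x$ and one from $z_j$ does not increase $R^+$. By induction on $z_j$, the coefficient $\Delta_j$ is valid. □

## 3. Lower bounds

### 3.1. Nearly equal coefficients

In the first example, exact lifting responds to minute differences between the loads. No lifting sequence can then give comparable coefficients to many of them in a useful inequality.

*Example 1.* Let $m\ge2$, $\kappa=k+1$, $b=m^m$ and $D_i=m^{i-1}$, so that $\sum_iD_i<b$. Take 0–1 integer variables and the row

$$\sum_{i=1}^m(b+D_i)x_i-\kappa b\,z_1-4m^2b\,z_2-y\le b.$$

Let $A$ be the support of $x$. If $z_2=0$ and $|A|>\kappa z_1$, then $y\ge D(A)\ge|A|$. Hence the inequality

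$$\sum_ix_i\le\kappa z_1+mz_2+y\tag{4}$$

is valid. □

**Theorem 1.** *In Example 1, which has $n=m+2$, every $t$ satisfies*

$$\rho(L_{k,t}\cap SC)\ge\frac{n-2}{2k+3}.$$

*Proof.* Let $d$ have entries $x_i=1$, $z_1=2$, $z_2=1/m$ and $y=0$. The two sides of (4) at $d$ are $m$ and $2k+3$. It suffices to show that $\varepsilon d\in L_{k,t}\cap SC$ for small $\varepsilon>0$.

*Lifted facets.* There are finitely many facets, so small $\varepsilon$ takes care of $K_{LP}$ and of all facets with $f_0>0$. Suppose that a $(k,t)$-lifted facet with $f_0=0$ is violated. Then

$$\sum_if_i>2g_1.\tag{5}$$

Let $F$ be the support of $f$. Validity gives $f_i\le D_i$, $g_2\ge f(F)$, and $g_1\ge f(A)$ whenever $|A|\le\kappa$. With (5), this implies $g_1>0$ and $|F|>\kappa$. Every tight vector is therefore of one of three types.

(a) $z_2=1$. Then $R<0$ and $A\supseteq F$.

(b) $z=(1,0)$. If $|A|>\kappa$, then $R\ge D(A)\ge f(A)$, and the vector is not tight because $g_1>0$. So $|A|\le\kappa$, $R<0$ and $f(A)=g_1$. Thus $A$ indexes $\kappa$ largest entries of $f$.

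(c) $z=0$. If $|A|\ge2$, then $R>f(A)$. So either $A=\emptyset$, or $A=\{i\}$ and $f_i=D_i$.

By Proposition 1, restriction 0 contains a tight vector with $R>0$. It must be some $e_{x_\ell}$ with $f_\ell=D_\ell$. Hence all fixed variables, except possibly $x_\ell$, are fixed at zero.

Neither capacity belongs to $W$. Otherwise restriction 0 would contain a vector of type (a) or (b), which has at least $k+1$ nonzero loads. But at most $k-1$ loads would be free, and at most one is fixed at one.

Let $h\ge1$ be the first phase that frees a capacity. In restriction $h-1$ all tight vectors are of type (c), so every free load has $f_i=D_i$. Phase $h$ is negative, so it frees no load other than $x_\ell$. Thus every load that can be nonzero in restriction $h$ has $f_i=D_i$.

Restriction $h$ contains a vector of type (a) or (b). As $\kappa\ge2$, the two largest entries of $f$ are therefore distinct powers of $m$. It follows that $\sum_if_i\le2\max_if_i\le2g_1$, contradicting (5).

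*Split cuts.* We apply Lemma 1 with $\lambda=1$. Given $\pi$, let $A=\{i:\pi e_{x_i}\ge1\}$ and $\chi=\sum_{i\in A}e_{x_i}$. Put $e_{x_i}$ into $d^0$ for each $i\notin A$.

- If $|A|\le1$, take $\xi=\chi+e_{z_1}\in K$.
- If $|A|\ge2$ and $\pi(\chi+e_{z_2}/m)\le0$, add $\chi+e_{z_2}/m$ to $d^0$ and take $\xi=0$.
- Otherwise take $\xi=\chi+e_{z_2}/(2m)\in K_{LP}$. Then $\pi\xi>\pi\chi/2\ge1$. □

### 3.2. Rapidly increasing coefficients

Rounding can remove the differences $D_i$ of Example 1. The next example survives rounding. Its alternating pattern recalls Gu's example of exponentially large lifted cover coefficients (see [8]). Here the pattern serves to bound the number of phases in every possible derivation.

*Example 2.* Let $m\ge3$ and $M=m^2$. Take 0–1 integer variables with

$$b=1,\qquad a_i=M^{2i-1},\qquad w_i=M^{2i}\qquad(i=1,\dots,m).$$

Give $x_i$ position $2i-1$ and $z_i$ position $2i$. The *top* of a 0–1 vector is its last nonzero position, or $0$ for the zero vector.

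We have $M^\nu/2>1+M+\dots+M^{\nu-1}$ for all $\nu\ge1$. Hence, in every rounded row, $R>0$ if the top is odd and $R<0$ if it is even. The inequality

$$\tfrac12\sum_ia_ix_i\le\sum_ia_iz_i+y\tag{6}$$

is valid for $K$. Indeed, if the top is $2j>0$, the left-hand side is at most $a_j$. If the top is $2j-1$, then $y\ge ax-a_j/2\ge ax/2$. □

**Theorem 2.** *In Example 2, which has $n=2m$, all $k$ and $t$ satisfy*

$$\rho(L^*_{k,t}\cap SC)\ge\frac{m}{2k+t+5}.$$

*Proof.* Put $Y=k+1+\lceil t/2\rceil$. Let $d$ have entries $x_i=1/a_i$, $z_i=1/(ma_i)$ and $y=Y$. The two sides of (6) at $d$ are $m/2$ and $Y+1$. It suffices to show that $\varepsilon d\in L^*_{k,t}\cap SC$ for small $\varepsilon\le1/m$.

*Lifted facets.* The point $\varepsilon d$ satisfies the bounds and all rounded rows. Suppose that it violates a $(k,t)$-lifted facet (2) of a rounded row $a'$:

$$\varepsilon\sum_i\frac{f_i}{a_i}>f_0+\varepsilon\sum_i\frac{g_i}{ma_i}+\varepsilon Y.$$

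Since $f\le a$, we get $f_0<1$ and $g_i<m^2a_i=w_i$. Call $i$, and with it $x_i$ and $z_i$, *marked* if $f_i>f_0$. The unmarked indices contribute at most $f_0$ to the left-hand side. Hence more than $Y$ indices are marked.

For marked $i$, validity at $e_{x_i}$ gives $f_i\le f_0+a'_i-1$. Validity at $e_{x_i}+e_{z_i}$ gives $g_i\ge f_i-f_0$. Thus

$$0<f_i<a'_i,\qquad 0<g_i<w_i.$$

Changing an entry below the top does not change the sign of $R$, and a tight vector minimizes the slack. Therefore:

(∗) *In a tight vector with odd top, the marked loads below the top are $0$ and the marked capacities below the top are $1$. With even top, they are $1$ and $0$, respectively.*

Let $\nu_h$ be the largest top of a tight vector in restriction $h$, with the fixed entries included. By Proposition 1, every variable above position $\nu_h$ is fixed at zero in restriction $h$. Also $\nu_0\le\dots\le\nu_t=2m$.

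We first count the marked $i$ with $2i\le\nu_0$. Restriction 0 contains tight vectors $\xi^+$ and $\xi^-$ with odd and even top, and we may choose one of them to have top $\nu_0$.

- If $\nu_0$ is odd, then $(x_i,z_i)=(0,1)$ in $\xi^+$. By (∗), this pair cannot occur in $\xi^-$.
- If $\nu_0$ is even, then $x_i=1$ in $\xi^-$. In $\xi^+$ we have $x_i=0$, unless $x_i$ is at its top.

So, with at most one exception, $\xi^+$ and $\xi^-$ differ on $(x_i,z_i)$. They can differ only on $W$. Hence at most $k+1$ marked indices have $2i\le\nu_0$.

Next suppose $\nu_h>\nu_{h-1}$, and take a tight vector of restriction $h$ with top $\nu_h$. Its nonzero entries above $\nu_{h-1}$ belong to $T_h$ and were fixed at zero. They are therefore all loads or all capacities. By (∗):

- If $\nu_h$ is odd, the interval $(\nu_{h-1},\nu_h]$ contains no marked capacity.
- If $\nu_h$ is even, it contains no marked load. It can then contain a marked $z_i$ only if $\nu_{h-1}=2i-1$.

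Each marked $i$ with $2i>\nu_0$ thus needs its own step from an odd $\nu_{h-1}$ to an even $\nu_h$. There are at most $\lceil t/2\rceil$ such steps. In total at most $Y$ indices are marked, a contradiction.

*Split cuts.* Let $r^i=e_{x_i}+e_{z_i}/m$, so that $d=\sum_ir^i/a_i+Ye_y$. Fix $\pi$. If $\pi r^i\le0$, put $r^i/a_i$ into $d^0$. Otherwise, if $\pi e_{x_i}\le0$, put $e_{x_i}/a_i$ into $d^0$.

Let $A$ be the set of remaining indices. If $A=\emptyset$, take $\xi=0$. Otherwise let $\ell=\min A$ and take

$$\lambda=\frac1{a_\ell},\qquad \xi=e_{x_\ell}+a_\ell e_y+\sum_{i\in A\setminus\{\ell\}}\frac{a_\ell}{a_i}\,r^i.$$

Since $w_i/m\ge a_i$, we have $\xi\in K_{LP}$. Moreover $\pi\xi\ge1$, so Lemma 1 applies. □

In both examples the data have $O(n\log n)$ bits per coefficient when $k\le n$. The bounds are also ordinary ratios of optimal values: fix $x$ at its value in $\varepsilon d$, and minimize the right-hand side of (4) or (6) over the hull and over the relaxation.

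## 4. Upper bounds

We approximate an arbitrary facet by averaging lifted facets over a threshold $\theta\in(0,1)$ on the cost per unit of capacity. The threshold is suggested by the primal–dual analysis [6] of knapsack cover inequalities [7], which treats a single demand. The new difficulty is that many loads, of different magnitudes, compete for the same capacities.

Fix a facet (2). Round each positive $f_i$ down to an integer power of $16$, and ignore the loads with $f_i=0$. The inequality remains valid, still satisfies part 2 of Proposition 1, and loses a factor of at most $16$. Define

$$c(s)=f_0+\min\{gz+(s-b-wz)^+:\ z\in\mathbb Z^N,\ 0\le z\le v\}.$$

The function $c$ is nondecreasing, and $fx\le c(ax)$ for integer $0\le x\le u$. For $\tau\ge0$ and $\theta>0$ put

$$B(\tau,\theta)=\{j:\ g_j\le\tau,\ g_j\le\theta w_j\},$$

$$\beta(\tau,\theta)=b+\sum_{j\in B(\tau,\theta)}w_jv_j,\qquad \alpha(\tau,\theta)=\sum_{i:\ \theta a_i<f_i\le\tau}a_iu_i.$$

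All integrals below are over $\theta\in(0,1)$ unless stated otherwise. The integrands are step functions, so an integral of inequalities is a finite convex combination.

**Lemma 3.** *Let $s,\tau\ge0$.*

1. *If a real vector $0\le x\le u$ is supported on loads with $f_i\le\tau$, and $ax\le s$, then*
$$fx\le\int\min\{s,\alpha(\tau,\theta)\}\,d\theta\le c(s)+\tau.$$
2. *$\int(s-\beta(\tau,\theta))^+d\theta\ge c(s)-f_0-\tau$.*

*Proof.* The first integral is the value of the greedy, and hence optimal, fractional packing of these loads into size $s$. Rounding down its one fractional variable loses at most $\tau$.

The second integral is the cost of covering $(s-b)^+$ greedily and fractionally by the capacities with $g_j\le\tau$, and then by $y$. Rounding up its one fractional capacity adds at most $\tau$. □

We shall use part 1 with $s=w_j$ and $\tau=64g_j$. Since $c(w_j)\le f_0+g_j$,

$$c(w_j)+64g_j\le66g_j\qquad\text{if }g_j\ge f_0.\tag{7}$$

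Call load $i$ *small* if $f_i\le64f_0$. Any other load is *flat* if $c(a_i/2)>f_i/16$, and *steep* otherwise. The *key* $\tau_i$ of a flat load is $f_i/64$, and that of a steep load is $c(a_i)/64$. In both cases

$$f_0<f_i/64\le\tau_i.\tag{8}$$

### 4.1. Small loads

**Lemma 4.** *On $L_{1,2}$ we have $\sum_{i\text{ small}}f_ix_i\le66f_0+66gz+y$.*

*Proof.* Write $\alpha=\alpha(64f_0,\theta)$, $\beta=\beta(f_0,\theta)$, $B=B(f_0,\theta)$ and $A=\{i:\theta a_i<f_i\le64f_0\}$. We claim that $L_{1,2}$ satisfies

$$\sum_{i\in A}a_ix_i\le\min\{\alpha,\beta\}+\sum_{j\notin B}\min\{w_j,\alpha\}z_j+y.\tag{9}$$

Let $\lambda=\alpha-\beta$. If $\lambda\le0$, or if $w_j\le\lambda$ for all $j\notin B$, then (9) holds on $K_{LP}$.

Otherwise choose $\ell\notin B$ with $w_\ell>\lambda$. Fix $A$ and $B$ at their upper bounds and all other integer variables except $z_\ell$ at zero. Lifting the negative variables into the seed $\lambda z_\ell+y\ge\lambda$ gives the cover inequality

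$$\sum_{i\in A}\min\{a_i,\lambda\}(u_i-x_i)+\sum_{j\notin B}\min\{w_j,\lambda\}z_j+y\ge\lambda.$$

These coefficients are valid because $\min\{\cdot,\lambda\}$ is subadditive. They are exact because moving any one variable by a unit gives a tight vector. A final positive phase only strengthens the inequality, and (9) follows.

Now integrate (9). The left-hand side becomes $\sum_{i\text{ small}}f_ix_i$. If $g_j\le f_0$, then $j\notin B$ only for $\theta<g_j/w_j$, so $z_j$ receives at most $g_j$. If $g_j>f_0$, it receives at most $66g_j$, by Lemma 3 and (7).

Since $\alpha$ is nonincreasing and $\beta$ is nondecreasing in $\theta$, some number $s$ lies between them for every $\theta$. Then $\min\{\alpha,\beta\}=\min\{s,\alpha\}-(s-\beta)^+$. By Lemma 3, its integral is at most $(c(s)+64f_0)-(c(s)-2f_0)=66f_0$. □

### 4.2. Flat loads

Let $Q$ be any set of flat loads. Call $i\in Q$ *active* at $\theta$ if $\theta<f_i/(16a_i)$.

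An active load has $\beta(\tau_i,\theta)<a_i/2$. Otherwise Lemma 3 and (8) would give $c(a_i/2)\le f_0+\tau_i+\theta a_i/2<f_i/16$. We may therefore form the nested inequality $p(\theta)x\le q(\theta)z+y$ from the active loads, ordered by key, and the sets $B(\tau_i,\theta)$.

**Lemma 5.** *These inequalities satisfy $\int p_i\ge f_i/32$ for $i\in Q$, and $\int q_j\le6g_j$ for $j\in N$.*

*Proof.* By Lemma 2, $p_i\ge a_i/2$ while $i$ is active. This gives the first bound.

The range $\theta<g_j/w_j$ contributes at most $g_j$ to $\int q_j$. For larger $\theta$, only active loads with $\tau_i<g_j$ precede $j$. If there are none, then $q_j=0$. Otherwise $g_j>f_0$, and Lemma 2 gives $q_j\le\min\{w_j,\alpha(64g_j,16\theta)\}$. By Lemma 3 and (7), this range contributes at most $66g_j/16$. □

### 4.3. Steep loads

Let $Q$ be any set of steep loads. Partition it into *groups* $G$ according to the value $f_i=f_G$. Put

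$$a_G=\min_{i\in G}a_i,\qquad \tau_G=c(a_G)/64.$$

Thus $\tau_G$ is the key of a member of $G$. Every $i\in G$ has $a_i<2a_G$, since otherwise $f_G\le c(a_G)\le c(a_i/2)\le f_G/16$. Replacing $a_i$ by $a_G$ for all $i\in G$ and all $G$ therefore gives a rounded row.

The next lemma says that giving each group its own copy of a capacity costs only a constant factor.

**Lemma 6.** *For every $j\in N$,*

$$\sum_{G:\ \tau_G<g_j}f_G\min\{u(G),\lceil w_j/a_G\rceil\}\le408g_j.$$

*Proof.* Assume that the sum is nonempty. By (8), $g_j>f_0$ and $f_G<64g_j$ for every group in the sum. The $f_G$ are distinct powers of $16$, so $\sum f_G\le69g_j$. With $\delta_G=f_G/a_G$, it remains to bound

$$\sum_G\min\{f_Gu(G),\ \delta_Gw_j\}.$$

We use the following consequence of Lemma 3. Suppose that $V\ge c(s)+\tau$, and that all loads in some set have $f_i\le\tau$ and $f_i/a_i>V/s$. Then they cannot fill size $s$ fractionally. They therefore fit entirely, and $\sum f_iu_i\le V$ over this set.

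Members of groups with $\delta_G>132g_j/w_j$ have $f_i/a_i>66g_j/w_j$. By (7), these groups contribute at most $66g_j$.

Scan the other groups in decreasing order of $f_G$. Select the first. Thereafter select a group whenever its $\delta_G$ is at most half that of the last selected group. The selected groups contribute at most $\sum\delta_Gw_j\le264g_j$.

Consider the unselected groups whose last selected predecessor is $H$. Their members have $f_i\le f_H/16$ and $f_i/a_i>\delta_H/4$. Since $H$ consists of steep loads, $c(a_H/2)\le f_H/16$. Apply the observation above with $s=a_H/2$, $\tau=f_H/16$ and $V=f_H/8$. It shows that these groups contribute at most $f_H/8$. Summing over $H$ gives at most $9g_j$.

The total is at most $(69+66+264+9)g_j=408g_j$. □

By Lemma 3 and (8), $\int(a_G-\beta(\tau_G,\theta))^+d\theta\ge\frac{31}{32}c(a_G)\ge\frac{31}{32}f_G$. Let $\theta_G$ be the least number with

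$$\int_0^{\theta_G}(a_G-\beta(\tau_G,\theta))^+d\theta=f_G/1000.\tag{10}$$

Call $G$ *active* at $\theta$ if $\theta<\theta_G$. An active group has $a_G>\beta(\tau_G,\theta)$.

On the rounded row, form the nested inequality $p(\theta)x\le q(\theta)z+y$ from the members of the active groups, ordered by $\tau_G$, and the sets $B(\tau_G,\theta)$. By Lemma 2, the members of $G$ have a common coefficient $p_G(\theta)$.

**Lemma 7.** *These inequalities satisfy $f_G/1000\le\int p_G\le f_G/500$ for every group, and $\int q_j\le2g_j$ for $j\in N$.*

*Proof.* The lower bound follows from Lemma 2 and (10).

Let $\hat q_j=\int_{g_j/w_j}^1q_j\,d\theta$. In this range only groups with $\tau_H<g_j$ precede $j$. Lemma 2 gives

$$q_j(\theta)\le\sum_{H:\ \tau_H<g_j}p_H(\theta)\min\{u(H),\lceil w_j/a_H\rceil\}.$$

Hence, by Lemma 6,

$$\hat q_j\le g_j\quad\text{if }\int p_H\le f_H/500\text{ for all }H\text{ with }\tau_H<g_j.\tag{11}$$

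We prove the upper bound on $\int p_G$ by induction on $\tau_G$. Let $B^*$ be the largest of the sets $B(\tau_G,\theta)$ with $\theta<\theta_G$. Each $j\in B^*$ has $g_j\le\tau_G$, so $\hat q_j\le g_j$ by (11). Lemma 2 and (10) now give

$$\int p_G\le f_G/1000+\sum_{j\in B^*}g_jv_j.$$

We have $a_G>b+\sum_{j\in B^*}w_jv_j$. Thus, for $\theta<\theta_G$,

$$a_G-\beta(\tau_G,\theta)\ge\sum_{j\in B^*:\ \theta<g_j/w_j}w_jv_j.$$

Each $j\in B^*$ has $g_j/w_j<\theta_G$. Integrating up to $\theta_G$ therefore yields $\sum_{j\in B^*}g_jv_j\le f_G/1000$, which completes the induction.

Now (11) applies to every $j$, and $\int q_j\le g_j+\hat q_j\le2g_j$. □

### 4.4. Lifting on rounded rows

**Theorem 3.** *There is an absolute constant $C$ such that, for every $K$, $k\ge1$ and $t\ge2$,*

$$\rho(L^*_{k,t})\le C\Big(1+\frac n{k+t}\Big).$$

*Proof.* Let $Q$ be a set of flat loads or a set of steep loads. By Lemmas 5 and 7, the nested inequalities constructed for $Q$ imply

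$$\sum_{i\in Q}f_ix_i\le C_1(gz+y)\tag{12}$$

with $C_1$ absolute. In view of Lemma 4, it suffices to partition each of the two types into $O(1+n/(k+t))$ sets whose nested inequalities hold on $L^*_{k,t}$, and to add the inequalities (12).

If $t\ge k$, use sets of at most $\lfloor t/2\rfloor$ loads. Their nested inequalities come from $(1,t)$-lifted facets.

If $k>t$, list the loads of the given type together with all capacities. Order the list by $\tau_i$ and $g_j$, with capacities first in ties. Cut it into at most $\lceil n/k\rceil$ consecutive *blocks* of at most $k$ variables, and let $Q$ be the set of loads in one block.

In a nested inequality for $Q$, each $j\in B_m\setminus B_1$ satisfies $\tau_i<g_j\le\tau_{i'}$ for some $i,i'\in Q$. It therefore belongs to the block. Hence $m+|B_m\setminus B_1|\le k$, and the inequality comes from a $(k,2)$-lifted facet. □

### 4.5. Lifting on the original row

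Only the steep loads required rounding. To avoid it, we decompose their nested inequalities into facets of a restriction of the original row. A few additional capacities in the restriction control the lifting coefficients of all the others.

**Theorem 4.** *There is an absolute constant $C$ such that $\rho(L_{k,2})\le Cn/k$ for every $K$ and $1\le k\le n$.*

*Proof.* Small loads are handled by Lemma 4, and flat loads by blocks of size $k$ as above. If $k<68$, treat each steep load separately. This needs no rounding and gives at most $68n/k$ inequalities (12).

Let $k\ge68$. Cut the list of steep loads and capacities into blocks of at most $k'=\lfloor(k-65)/3\rfloor\ge k/70$ variables. It suffices to prove (12) on $L_{k,2}$ for the set $Q\neq\emptyset$ of loads in one block.

*The restriction.* Let $\hat a=\max_{i\in Q}a_i$. Then $\hat\tau=c(\hat a)/64$ is the largest key in $Q$. Put $E=\{j:g_j>\hat\tau\}$. Let $\hat z$ attain $c(\hat a)$, and let $\hat y=(\hat a-b-w\hat z)^+$. Thus $g\hat z+\hat y\le64\hat\tau$.

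Order $Q$ by nondecreasing $a_iu_i$, and let $0=\sigma_0<\dots<\sigma_{|Q|}$ be the partial sums of these numbers. They cut $\mathbb R_+$ into the *cells* $[\sigma_l,\sigma_{l+1})$ and $[\sigma_{|Q|},\infty)$. Let $J$ consist of:

- the capacities in the block;
- the capacities $j\in E$ with $\hat z_j>0$, of which there are at most $63$;
- for each cell, among the $j\in E$ with $w_j$ in that cell (if any), one that minimizes $g_j$ and one that minimizes $g_j/w_j$.

Then $|Q|+|J|\le3k'+65\le k$.

*The seeds.* If no group is active at $\theta$, use $y\ge0$. Otherwise take the nested inequality $px\le qz+y$ of Lemma 7, which is valid for $K$, and let $B_1$ be its first set. Restrict $K$ by fixing $B_1$ at the upper bounds, leaving $Q\cup(J\setminus B_1)$ free, and fixing the rest at zero.

By Farkas' lemma, the restricted inequality is implied by the bounds and a convex combination, with weights $\mu_r>0$, of facets $p^rx\le p_0^r+q^rz+y$ of this restriction. Evaluating at the origin and at the unit vectors gives

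$$p_0^r=0,\qquad \sum_r\mu_rp^r\ge p,\qquad \sum_r\mu_rq_j^r\le q_j\quad(j\in J\setminus B_1).$$

Each of these facets is either $y\ge0$ or non-trivial. Lift each non-trivial one, first with the capacities fixed at zero and then with the positive variables. Drop the terms of the second phase. We obtain inequalities $p^rx\le q^rz+y$ that hold on $L_{k,2}$ and have $q^r=0$ on $B_1$.

Write $\langle\cdot\rangle$ for the average over $r$ and $\theta$. By Lemma 7,

$$\langle p_i^r\rangle\ge f_i/1000\quad(i\in Q),\qquad \langle q_j^r\rangle\le2g_j\quad(j\in J).$$

A capacity $j\notin J\cup E$ precedes the block in the list. It therefore lies in $B_1$ whenever $\theta\ge g_j/w_j$, so $\langle q_j^r\rangle\le g_j$.

*The capacities in $E\setminus J$.* Let $\bar p^r=\max_ip_i^r$, and let

$$F^r(s)=\max\{p^rx:\ ax\le s,\ 0\le x\le u,\ x\in\mathbb R^Q\}.$$

Lemma 2 gives

$$q_j^r\le F^r(w_j)+\bar p^r\qquad(j\in E\setminus J).\tag{13}$$

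Evaluate the seed at one unit of a single load, with $z=\hat z$ on $J\setminus B_1$. This gives

$$\bar p^r\le\sum_{j\in J}q_j^r\hat z_j+\hat y+\sum_{j\notin J\cup B_1}w_j\hat z_j.$$

A nonzero term of the last sum has $j\notin J\cup E$, so it occurs only for $\theta<g_j/w_j$. Therefore

$$\langle\bar p^r\rangle\le2g\hat z+\hat y\le128\hat\tau.\tag{14}$$

A capacity $e\in E\cap J$ never lies in $B_1$. Every integer load vector with $ax\le w_e$ thus has $p^rx\le q_e^r$. Hence $F^r(w_e)\le q_e^r+\bar p^r$, and

$$\langle F^r(w_e)\rangle\le130g_e.\tag{15}$$

Let $j\in E\setminus J$. Let $e$ and $e'$ be the chosen minimizers of $g$ and $g/w$ in the cell of $w_j$. We claim that

$$F^r(w_j)\le2F^r(w_e)+2\frac{w_j}{w_{e'}}F^r(w_{e'}).\tag{16}$$

On the last cell $F^r$ is constant, so (16) holds there. Suppose that the cell is $[\sigma_l,\sigma_{l+1})$. If $\sigma_{l+1}\le2\sigma_l$, then $w_j\le2w_e$, and (16) holds because $F^r$ is nondecreasing and concave with $F^r(0)=0$.

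Otherwise, the first $l$ loads fit entirely into $w_e$, so they contribute at most $F^r(w_e)$. Each later load has $a_iu_i\ge\sigma_{l+1}-\sigma_l>w_{e'}/2$, and hence $p_i^r/a_i\le2F^r(w_{e'})/w_{e'}$. This proves (16).

Combining (13)–(16) gives $\langle q_j^r\rangle\le(260+260+128)g_j$. The averaged inequality therefore implies (12) with an absolute constant. □

Since $\rho\ge1$ always, Theorems 1–4 prove (1), with or without the split closure.

## 5. Special cases

### 5.1. Two-phase inequalities in closed form

For $k=1$ and $t=2$, every inequality used in Section 4 lifts a simple MIR inequality with the negative variables first. Of the second phase we used only that its coefficients are nonnegative. The class II inequalities of [2, Theorem 6], with the seed variable complemented where necessary, have the same exact first phase and a nonnegative second phase. Together with $K_{LP}$, they therefore already achieve $\rho=O(n)$.

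For 0–1 variables, the facets of both classes in [2] are $(1,2)$-lifted [2, Section 4.2]. Theorem 1 gives $\rho\ge(n-2)/5$ for them. The bound persists when all other lifting sequences and all split cuts are added. Thus, in the worst case, the closed-form inequalities of [2] are within a constant factor of everything that exact sequential lifting can obtain from any fixed number of integer variables.

### 5.2. Divisible load coefficients

Suppose that any two load coefficients are equal or differ by a factor of at least two, as is the case when they are divisible. The members of a group in Section 4.3 then have equal coefficients, so no rounding takes place. Example 2 is of this kind. Theorems 2 and 3 give the following.

**Corollary 1.** *For $k\geq1$ and $t\ge2$, the worst case of $\rho(L_{k,t})$ over such sets $K$ with at most $n$ integer variables is $\Theta(1+n/(k+t))$.*

For these rows, additional phases and additional seed variables are interchangeable up to a constant factor.

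## 6. Concluding remarks

We have determined, up to absolute constants, what larger restrictions and further phases can add to two-phase lifting in the worst case. There are two obstacles. Nearly equal coefficients defeat every lifting sequence, and rounding by a factor of two removes this obstacle. Coefficients of many magnitudes with alternating signs force many phases or a large seed, whether or not the row is rounded.

The results have limits. The upper bounds assume finite bounds and one continuous variable. Their constants are large, and they provide no separation algorithm. The lower bounds concern the facets of Definition 1 and the first split closure. They do not address simultaneous lifting of both signs, artificial variables, or arbitrary aggregation of the row with the bounds. It would be interesting to know whether arbitrary aggregation allows a constant factor with a bounded number of phases.
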